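# A NEARLY LINEAR TIME METHOD FOR LARGE-SCALE SPARSE CONVEX PROGRAMS WITH LAPLACIAN HESSIAN AND POINTWISE VECTOR CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study convex programs on a weighted graph with $m$ edges and a vector of $d$ unknowns at each vertex. The objective is the Laplacian energy plus convex quadratic vertex terms. Each vector lies in its own compact convex set, given by a self-concordant barrier, and the barrier parameters sum to $\nu$. We propose a randomized hybrid of Newton steps on a tree and multilevel gradient corrections. From a well-centred start, with high probability, it halves the error bound in $\tilde O(d^3(m+\nu))$ exact arithmetic operations and $\tilde O(m+\nu)$ single-vertex barrier evaluations, whatever the weights. To our knowledge, nearly linear time on general graphs was known only for scalar constraints, and the best bound for vector constraints had exponent $3/2$. The result extends to convex objectives whose Hessian is uniformly comparable to such a Laplacian. This covers contact with Tresca friction for a fixed, partly clamped elastic body on arbitrary shape-regular meshes.

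*Key words*: Nonlinear programming, Large-scale problem, Sparse, Nearly linear time, Contact problem.

## 1. Introduction

Let $G=(V,E,w)$ be a connected graph with $n\ge2$ vertices, $m$ edges and positive weights. We are concerned with the problem

$$\begin{aligned}\text{minimize}\quad & f(x)=\frac12\sum_{uv\in E}w_{uv}(x_u-x_v)^T\Pi(x_u-x_v)+\sum_{v\in V}q_v(x_v)\\ \text{subject to}\quad & x_v\in K_v,\quad v\in V.\end{aligned}\tag{1.1}$$

Here $x_v\in R^d$, the matrix $\Pi$ is positive semidefinite, the $q_v$ are convex quadratics, and the $K_v$ are compact convex sets. A typical $K_v$ is defined by linear or concave quadratic inequalities $g_j(x_v)\ge0$. Since $\Pi$ may be singular, other convex vertex costs can be included through epigraph variables. Vector obstacle problems and Laplacian regularized estimation [22] have this form.

The NGTN method of Ni [20] combines truncated Newton and gradient steps on the Kuhn-Tucker system in order to exploit sparsity. It was tested on trusses and on a problem with 70000 variables, but the analysis does not bound the total work. We take up the question behind that method: can a large sparse program with inequality constraints be solved to high accuracy at about the cost of reading it?

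For (1.1) without constraints the answer is yes [15]. With constraints, the obstacle is the number of Newton systems. The iteration count of active set Newton methods can grow under mesh refinement [21]. The guarantee for interior point methods [19], and for the smoothing method of [7], is $O(\sqrt\nu\log(1/\epsilon))$ systems. For fixed $d$ and $\nu=O(m)$, this gives about $m^{3/2}$ operations with the solver of [15]. It is the best general bound that we know.

Faster methods exist in special cases. Chen, Peng and Wang [6] obtained nearly linear time for $d=1$. Their method compresses convex functions of one variable by rounding breakpoints, and it does not cover constraints that mix coordinates. The almost linear time flow algorithm of [5] is also scalar. Graphs of small treewidth can be treated by the approach of [8]. Multigrid methods for obstacle and contact problems [2, 10, 12] use a mesh hierarchy, and their known rates are asymptotic or depend on the space dimension and the form of the constraints.

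We prove that (1.1) can be solved in nearly linear time on every graph, with polynomial dependence on $d$, when self-concordant barriers for the $K_v$ and a well-centred starting point are given (Theorem 3.5). The algorithm is randomized, and the cost is counted in exact real arithmetic. It never solves a Newton system of (1.1). It maintains a quadratic majorant of the barrier function that can be factored along a tree. Every repair of the majorant lowers its value by an amount proportional to the cost of the repair, up to logarithms. Damping terms make this true even for the search for constraints that need repair.

Several ingredients are borrowed. Sampling edges by stretch is from [13], and moving edge ends along a tree is used in [6, 16]. The tree decomposition is of the type in [1]. Charging many cheap steps to one potential follows [5, 11]. Lazy Hessians and implicitly stored iterates appear in [8], and incremental majorization in [17]. What is new is the majorant that combines them, and its analysis.

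Section 2 constructs the tree Newton-gradient (TNG) algorithm and Section 3 analyses it. Implementation and the application to contact problems are treated in Section 4.

## 2. TNG Algorithm

### 2.1. Notations

Let $L$ be the Laplacian of $G$. For a symmetric $n\times n$ matrix $A$ put $A[x]=x^T(A\otimes\Pi)x$, so that $A\preceq A'$ implies $A[x]\le A'[x]$. Write $\|y\|_Q=(y^TQy)^{1/2}$. Let $\phi_v$ be a barrier for $K_v$ with parameter $\nu_v\ge1$, and put

$$\phi(x)=\sum_v\phi_v(x_v),\quad \nu=\sum_v\nu_v,\quad N=m+\nu,\quad \Phi_\tau=\tau f+\phi .$$

The optimal value of (1.1) is $f^*$, and $p\in(0,1/2]$ is a failure probability. The symbol $\tilde O$ hides a power of $\log(N/p)$ with an absolute exponent.

**Pieces.** For a spanning tree $T$, the stretch of an edge $e$ is ${\rm st}_e=w_e\sum 1/w_{e'}$, summed over the tree path joining its ends. By [9], one can find in $\tilde O(m)$ time a tree with

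$$\sigma:=1+\frac1m\sum_e{\rm st}_e=O(\log^3N).$$

We also write $T$ for its Laplacian, so $T\preceq L$. Give vertex $v$ the *load* $1+\sigma^{-1}\sum_{e\ni v}{\rm st}_e$. The total load $W$ is at most $2N$. Put $J=\lfloor\log_2W\rfloor+1$.

For the vertex set $P$ of a subtree, $\partial P$ is the set of its tree neighbours outside $P$. A *centroid* of $P$ is a vertex whose removal leaves components with at most half the load of $P$.

*Pieces* are defined recursively, starting with $V$. Each piece $P$ has a *pivot* $c$. If $|\partial P|\le1$, then $c$ is a centroid. If $|\partial P|=2$, then $c$ is the vertex nearest to a centroid on the path joining the two vertices of $\partial P$. The components of $P\setminus\{c\}$ are the child pieces. Lemma 3.1 shows that no other case occurs.

Every vertex $v$ is the pivot of exactly one piece $P_v$. Let

$$V_j=\{v:\ P_v\text{ has load at least }2^j\},\qquad V=V_0\supset\dots\supset V_J=\emptyset .$$

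For $j<J$, let $T_j$ be the Schur complement of $T$ on $V_j$:

$$y^TT_jy=\min\{\bar y^TT\bar y:\ \bar y=y\text{ on }V_j\}.\tag{2.1}$$

**Splitting.** Let $u'$ and $v'$ be the first and last vertices of $V_j$ on the tree path of $e=uv$. Put $b_{e,j}=1_{u'}-1_{v'}$, and put $b_{e,j}=0$ if the path misses $V_j$. Let

$$\eta=\frac1{12J},\qquad s_j=\lceil3\eta^{-2}2^{-j}N\ln(2nJ/p)\rceil,\qquad\gamma_j=144J\sigma2^j .$$

For $0<j<J$, draw $s_j$ edges independently with probabilities $\pi_e$ proportional to ${\rm st}_e$. Let $C_j$ be the sum of $w_eb_{e,j}b_{e,j}^T/(s_j\pi_e)$ over these draws. Set $C_0=L$, $C_J=0$ and

$$D_j=\Big(1+\frac jJ\Big)C_j-\Big(1+\frac{j+1}J\Big)C_{j+1},\qquad R_j=\gamma_jT_j-D_j\qquad(0\le j<J).$$

The matrix $R_j$ involves only the vertices of $V_j$. By telescoping,

$$L+\sum_jR_j=\sum_j\gamma_jT_j=:B.\tag{2.2}$$

**Elimination tree.** We arrange the pieces in a rooted tree $\mathcal E$, whose elements are called *nodes*. Each node $\alpha$ has an *interface* of at most three vertices, and $x_\alpha$ is the restriction of $x$ to it.

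A piece $P$ is a node with interface $\partial P$, and a vertex $v$ is a leaf with interface $\{v\}$. A piece $P$ with pivot $c$ is joined to its child pieces and to the leaf $c$ by a balanced binary tree rooted at $P$. The additional nodes of this binary tree have interface $\partial P\cup\{c\}$. Thus $\mathcal E$ has $O(n)$ nodes, each with at most two children. Let $h$ be its number of layers.

**Merit function.** Every node has an *anchor* $a_\alpha$, which is an earlier value of $x_\alpha$, and a positive semidefinite matrix $Q_\alpha$. Its *drift* is $\rho_\alpha=\|x_\alpha-a_\alpha\|_{Q_\alpha}$. For a leaf,

$$Q_v=\nabla^2\phi_v(a_v),\qquad\hat\phi_v(x_v)=\phi_v(a_v)+\nabla\phi_v(a_v)^T(x_v-a_v)+\rho_v^2 .$$

The quadratic term is twice that of the Taylor expansion. Each level $j$ also has an anchor $z^j$, stored on $V_j$. The merit function is the quadratic

$$\Psi(x)=\tau f(x)+\frac\tau2\sum_jR_j[x-z^j]+\sum_v\hat\phi_v(x_v)+\frac1h\sum_{\alpha\text{ inner}}\rho_\alpha^2 .\tag{2.3}$$

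The last sum consists of the *damping terms*. By (2.2), the first two summands equal, up to a constant,

$$\frac\tau2B[x]+\sum_v\big(\tau q_v(x_v)-\ell_v^Tx_v\big),\qquad \ell=\tau\sum_j(R_j\otimes\Pi)z^j .$$

By Lemma 3.1, each edge of $B$ joins the pivot of some piece to a boundary vertex of that piece. Assign its term to that piece. Assign $\tau q_v-\ell_v^Tx_v+\hat\phi_v$ to the leaf $v$, and each damping term to its own node.

We now define convex quadratics $U_\alpha(x_\alpha)$ and the remaining $Q_\alpha$, from the leaves upwards. For a leaf, $U_v$ is its assigned term. For an inner node, let $Y_\alpha$ be the sum of its edge terms and of the $U_\beta$ of its children $\beta$.

- If $\alpha$ is not a piece, $Q_\alpha$ is the matrix of the form $\sum_\beta\|x_\beta\|^2_{Q_\beta}$, and $U_\alpha=Y_\alpha+\rho_\alpha^2/h$.
- If $\alpha$ is a piece with pivot $c$, then $Y_\alpha$ has a Hessian $S_\alpha\succeq2Q_c\succ0$ in $x_c$, and an affine minimizer $x_c=X_\alpha(x_\alpha)$. Obtain $Q_\alpha$ by substituting the linear part of $X_\alpha$ into $\sum_\beta\|x_\beta\|^2_{Q_\beta}$. Put $U_\alpha=\min_{x_c}Y_\alpha+\rho_\alpha^2/h$.

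The *offset* of a piece is $o_\alpha=x_c-X_\alpha(x_\alpha)$. Let $\Psi_\alpha$ be the sum of the terms assigned to the subtree of $\alpha$. Completing squares gives

$$\Psi_\alpha(x)=U_\alpha(x_\alpha)+\frac12\sum_{\text{pieces }\beta\text{ in the subtree of }\alpha}\|o_\beta\|_{S_\beta}^2 .\tag{2.4}$$

The root has empty interface, so its $U_\alpha$ is constant. The algorithm stores the offsets instead of $x$. Any $x_v$ can be recovered along one path from the root.

### 2.2. TNG Algorithm

Let $x^0$ be strictly feasible, let $\Gamma\ge f(x^0)-f^*$, and put

$$\Theta=576J^2\sigma,\qquad\delta=\frac1{40hJ\sqrt\Theta},\qquad\theta_j=\frac N{3J^2\gamma_j}.$$

The following procedure leaves $x$ unchanged.

**Refresh($\alpha$).**

a) From the stored maps and offsets, compute $x$ at all interfaces and pivots on the path from the root to $\alpha$.

b) Visit the nodes of this path from $\alpha$ upwards. At each one, set the anchor to the current interface value and recompute $Q$ and $U$. At a piece, also recompute $X$ and $S$, and reset the offset so that the pivot keeps its value.

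c) Compute the drift of every child of a node on the path. Mark the child if its drift exceeds $\delta$, and unmark it otherwise.

**TNG Algorithm.**

**Step 0.** Construct $T$, $\mathcal E$ and the $R_j$. Set $x=x^0$ and $\tau=N/\Gamma$.

**Step 1.** (Start of a phase.) Set all $a_\alpha$ and $z^j$ to the current values of $x$. Compute all node data and offsets. No node is marked.

**Step 2.** While some node $\alpha$ is marked, call Refresh($\alpha$).

**Step 3.** (Newton step.) If some piece $\alpha$ has $s=\|o_\alpha\|_{S_\alpha}>\delta$, replace $o_\alpha$ by $(1-\delta/s)o_\alpha$, call Refresh($\alpha$), and go to Step 2.

**Step 4.** (Gradient correction.) For $j=J-1,\dots,0$, in this order, test whether
$$\tau R_j[x-z^j]>\theta_j .$$
At the first success set $z^j=x$ on $V_j$, update $\ell$, refresh every leaf in $V_j$, and go to Step 2.

**Step 5.** (End of a phase.) Compute $x$. If $4N/\tau\le\epsilon$, output $x$. Otherwise double $\tau$ and go to Step 1.

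**Remark.** Only Step 3 moves $x$. By (2.4), it is a shortened Newton step for $\Psi$ in one offset. It may move every vertex of a large piece, although it changes data on only one path.

## 3. Convergence Analysis

We use two assumptions.

**Assumption 1 (A1)**

Each $K_v$ is compact and convex with nonempty interior, and $\phi_v$ is a $\nu_v$-self-concordant barrier for it. One *barrier evaluation* returns $\nabla\phi_v$ and $\nabla^2\phi_v$ for one vertex at one point.

**Assumption 2 (A2)**

A strictly feasible $x^0$ and a number $\Gamma\ge f(x^0)-f^*$ are given, and $0<\epsilon\le\Gamma$. We write $\chi=\phi(x^0)-\min\phi$.

The starting point can be chosen separately at each vertex. We call it well-centred if $\chi=\tilde O(N)$. If each $K_v$ has diameter at most $r_2$ and contains the ball of radius $r_1$ about $x_v^0$, then $\chi\le\nu\ln(1+r_2/r_1)$ [19, §2.3].

We need the following standard facts [18, Chapter 4]. Let $a$ be interior to $K_v$, let $t=\|y-a\|_{\nabla^2\phi_v(a)}$, and let $\omega(t)=t-\ln(1+t)$. The Hessian $\nabla^2\phi_v(a)$ is positive definite, and $t<1$ implies that $y$ is interior. For interior $y$,

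$$\omega(t)\le\phi_v(y)-\phi_v(a)-\nabla\phi_v(a)^T(y-a)\le\omega(-t),\tag{3.1}$$

where the upper bound requires $t<1$. For all $y\in K_v$,

$$\nabla\phi_v(a)^T(y-a)\le\nu_v.\tag{3.2}$$

The first lemma justifies the construction of Section 2.

**Lemma 3.1.** *Every piece has at most two boundary vertices, and $h=O(J^2)$. The components of $T$ with $V_j$ removed are pieces of load less than $2^j$. For $j<J$, the matrix $T_j$ is the Laplacian of a tree on $V_j$, and*

$$|V_j|\le4JN2^{-j},\qquad\gamma_j|V_j|\le\Theta N.\tag{3.3}$$

*Each edge of $B$ joins the pivot of a piece to a boundary vertex of that piece.*

*Proof.* A child of $P$ has its boundary in $\partial P\cup\{c\}$. If $|\partial P|=2$, then $c$ separates the two boundary vertices. So the first claim follows by induction.

A child that does not contain the centroid has at most half the load of $P$. A child that contains it has boundary $\{c\}$, and is therefore split at its own centroid. Thus the load halves within two generations, and there are at most $2J$ generations. This gives $h=O(J^2)$. Pieces of one generation are disjoint, which gives (3.3).

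Boundary vertices of a piece are pivots of its proper ancestors. Hence the maximal pieces of load less than $2^j$ partition $V\setminus V_j$ and have their boundaries in $V_j$. They are the stated components. In (2.1), a component with one boundary vertex disappears, and a component with two becomes an edge between them. So $T_j$ is a tree, and every edge of $B$ is an edge of $T$ or the boundary of a piece.

If a piece $P$ contains a vertex $a\in\partial P'$, then $P'\subset P_a\subset P$, so $\partial P'\subset P\cup\partial P$. Consequently an edge of $B$ with one end in $P$ has its other end in $P\cup\partial P$. Now let $uv$ be an edge of $B$. If $v\notin P_u$, then $v\in\partial P_u$. Otherwise $u\notin P_v$, and so $u\in\partial P_v$. $\square$

The next lemma shows that the $R_j$ are positive semidefinite, and that a large $R_j$ involves correspondingly few vertices.

**Lemma 3.2.** *The matrix $R_j$ has $\tilde O(N2^{-j})$ nonzero entries. With probability at least $1-p$,*

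$$0\preceq R_j\preceq3\gamma_jL\qquad(0\le j<J).\tag{3.4}$$

*Proof.* The count follows from (3.3), the choice of $s_j$, and $2^j\le2N$.

Put $L_j=\sum_ew_eb_{e,j}b_{e,j}^T$ and $k_j=2^j\sigma$. Fix $y\in R^n$. For a component $P$ of $T$ with $V_j$ removed, let $E_P$ be the energy of $y$ on the tree edges that meet $P$. These edge sets are disjoint.

The number $(b_{e,0}-b_{e,j})^Ty$ is a sum of differences of $y$ along edges of the tree path of $e$. Each of these edges meets a component containing an end of $e$. The Cauchy-Schwarz inequality and the bound on the loads give

$$\sum_ew_e\big((b_{e,0}-b_{e,j})^Ty\big)^2\le\sum_PE_P\sum_{v\in P}\sum_{e\ni v}{\rm st}_e\le k_j\,y^TTy .$$

Therefore, by Young's inequality,

$$(1-\eta)L-\eta^{-1}k_jT\preceq L_j\preceq(1+\eta)L+(1+\eta^{-1})k_jT.\tag{3.5}$$

We use the matrix Chernoff bound [14, Theorem 1.1]. Suppose that independent positive semidefinite matrices of order at most $n$ have norms at most $r$, and that their sum has mean $I$. Then the sum lies between $(1-\eta)I$ and $(1+\eta)I$, except with probability at most $2ne^{-\eta^2/(3r)}$.

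Let $0<j<J$. Since $w_eb_{e,j}b_{e,j}^T\preceq{\rm st}_eT$, each summand of $C_j$ is at most $r(L_j+k_jT)$, where $r=N2^{-j}/s_j$. Apply the bound to $C_j+k_jT$, normalized by its mean on the complement of the constant vectors, with $k_jT$ cut into sufficiently small deterministic summands. With probability at least $1-p$, for all these $j$,

$$\pm(C_j-L_j)\preceq\eta(L_j+k_jT).$$

This also holds for $j=0$ and $j=J$, where $C_j=L_j$. Together with (3.5) it yields

$$\pm(C_j-L)\preceq3\eta L+2\eta^{-1}k_jT .$$

The coefficients in $D_j$ are at most 2 and differ by $1/J$. Hence

$$\pm(D_j+L/J)\preceq12\eta L+12\eta^{-1}k_jT=L/J+\gamma_jT .$$

In particular $D_j\preceq\gamma_jT$. As $D_j$ involves only $V_j$, minimizing over the other coordinates gives $D_j\preceq\gamma_jT_j$, that is, $R_j\succeq0$. The other sign and $T_j\preceq T\preceq L$ give $R_j\preceq(2\gamma_j+2)L\preceq3\gamma_jL$. $\square$

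From now on we assume (3.4). The rest of the analysis is deterministic.

**Lemma 3.3.** *Assume A1. During a phase, $x$ is strictly feasible, $\Psi(x)\ge\Phi_\tau(x)$, and $\Psi(x)$ never increases. Whenever Step 2 is left, all drifts are at most $(h-1)\delta$. The value $\Psi(x)$ decreases by at least $\delta^2/(4h)$ at each refresh in Step 2 and at each Newton step. It decreases by at least $\theta_j/2$ at each correction of level $j$.*

*Proof.* Let $\beta$ be a child of $\alpha$. Let $\bar\rho_\beta$ be its drift at the last refresh passing through $\alpha$, where Step 1 counts as a refresh of all nodes.

Since that time no data in the subtree of $\alpha$ have changed, because every change is followed by a refresh through $\alpha$. The change of $x_\beta$ is therefore the image of $x_\alpha-a_\alpha$ under the linear map used to define $Q_\alpha$. It follows that

$$\rho_\beta\le\bar\rho_\beta+\rho_\alpha .$$

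The root has drift zero. If no node is marked, all $\bar\rho_\beta\le\delta$, and so all drifts are at most $(h-1)\delta$.

A Newton step starts from such a state. By (2.4), its displacement $\Delta$ satisfies $\Delta^T\nabla^2\Psi\,\Delta=\delta^2$, so $\|\Delta_v\|_{Q_v}\le\delta$ for every $v$. A refresh either leaves the drift of a leaf unchanged or makes it zero. Thus at all times

$$\rho_v\le h\delta\le1/40\qquad(v\in V).\tag{3.6}$$

So $x$ is strictly feasible, and (3.1) gives

$$\hat\phi_v(x_v)-\phi_v(x_v)\ge\rho_v^2-\omega(-\rho_v)\ge\rho_v^2/4.\tag{3.7}$$

With $R_j\succeq0$, this proves $\Psi(x)\ge\Phi_\tau(x)$.

A refresh makes the damping terms on its path zero. If the path ends at a leaf $v$, it also replaces $\hat\phi_v(x_v)$ by $\phi_v(x_v)$. No other term of (2.3) changes. A marked node still has drift above $\delta$ when it is treated, since $x$ has not moved in between. The decrease is then at least $\delta^2/h$ for an inner node, and at least $\delta^2/4$ for a leaf.

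A Newton step gains $\frac12(s^2-(s-\delta)^2)\ge\delta^2/2$. A correction of level $j$ removes the term $\frac\tau2R_j[x-z^j]>\theta_j/2$. $\square$

It remains to show that the local tests together certify near-optimality.

**Lemma 3.4.** *Assume A1. At Step 5, $\Phi_\tau(x)\le\min\Phi_\tau+N$.*

*Proof.* Let $y$ be strictly feasible. Put $\Delta=y-x$ and $F=\tau\Delta^T\nabla^2f\,\Delta$, so that $F\ge\tau L[\Delta]$.

For a node $\alpha$, let $H_\alpha=\Delta^T\nabla^2\Psi_\alpha\,\Delta$. Let $H_\alpha^-$ be the same expression without the damping term of $\alpha$. Let $A_\alpha$ be the expression without any damping terms.

For an inner node $\alpha$, extend $\Delta_\alpha$ through its subtree by the linear parts of the maps $X$, and call the result $\bar\Delta$. By construction, $\|\Delta_\alpha\|^2_{Q_\alpha}$ is the sum of $\|\bar\Delta_v\|_{Q_v}^2$ over the leaves below $\alpha$. Also, among all extensions of $\Delta_\alpha$, the vector $\bar\Delta$ minimizes the form that defines $H_\alpha^-$. That form contains $2Q_v$ for each of these leaves. Hence

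$$\|\Delta_\alpha\|_{Q_\alpha}^2\le\tfrac12H_\alpha^-,\qquad H_\alpha\le(1+1/h)H_\alpha^- .$$

Induction from the leaves gives $H_\alpha\le(1+1/h)^hA_\alpha\le3A_\alpha$.

By (2.4), the displacement $\Delta$ changes the offset of a piece $\alpha$ by at most $\sqrt{H_\alpha}$ in the $S_\alpha$-norm. All offsets have norm at most $\delta$, so

$$|\nabla\Psi(x)^T\Delta|\le\delta\sum_\alpha\sqrt{3A_\alpha}.$$

The derivative along $\Delta$ of the damping term of $\alpha$ is at most $(2/h)\rho_\alpha\|\Delta_\alpha\|_{Q_\alpha}\le\delta\sqrt{6A_\alpha}$ in absolute value. All tests of Step 4 have failed, so (3.4) gives

$$\tau\big|(x-z^j)^T(R_j\otimes\Pi)\Delta\big|\le\sqrt{\theta_j}\sqrt{3\gamma_jF}=\sqrt{NF}/J .$$

Combining these three estimates with (2.3), we obtain

$$\tau\nabla f(x)^T\Delta+\sum_v\nabla\hat\phi_v(x_v)^T\Delta_v\ge-5\delta\sum_\alpha\sqrt{A_\alpha}-\sqrt{NF}.\tag{3.8}$$

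Consider one layer of $\mathcal E$. It has at most $n$ nodes, and their subtrees are disjoint. At most $|V_j|$ of these subtrees contain an edge of $T_j$. Split each $A_\alpha$ into its barrier part, its $q$ part and its $T_j$ parts. By the Cauchy-Schwarz inequality, (3.3) and $T_j\preceq L$, the sum of $\sqrt{A_\alpha}$ over the layer is at most

$$\sqrt2\sum_v\|\Delta_v\|_{Q_v}+\sqrt{nF}+\sum_j\sqrt{|V_j|\gamma_j\tau T_j[\Delta]}\ \le\ 2\Big(\sum_v\|\Delta_v\|_{Q_v}+J\sqrt{\Theta NF}\Big).$$

There are $h$ layers. By the choice of $\delta$, the right side of (3.8) is at least

$$-\frac14\sum_v\|\Delta_v\|_{Q_v}-\frac54\sqrt{NF}.$$

Put $t_v=\|y_v-a_v\|_{Q_v}$, so that $\|\Delta_v\|_{Q_v}\le t_v+1/40$. The lower bound in (3.1) and the definition of $\hat\phi_v$ give

$$\phi_v(y_v)\ge\hat\phi_v(x_v)+\nabla\hat\phi_v(x_v)^T\Delta_v+\omega(t_v)-2\rho_vt_v .$$

Add these inequalities to $\tau f(y)=\tau f(x)+\tau\nabla f(x)^T\Delta+F/2$. With (3.6) and (3.7), we get

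$$\Phi_\tau(y)-\Phi_\tau(x)\ge\Big(\frac F2-\frac54\sqrt{NF}\Big)+\sum_v\Big(\omega(t_v)-\frac3{10}t_v-\frac1{160}\Big).$$

The first bracket is at least $-25N/32$. The minimum of $\omega(t)-0.3t$ is $0.3+\ln0.7>-0.06$, so each remaining bracket exceeds $-1/8$. Since $n\le N$, the lemma follows. $\square$

We can now prove the main result.

**Theorem 3.5.** *Assume A1 and A2. With probability at least $1-p$, TNG Algorithm returns a strictly feasible point $x$ of (1.1) with $f(x)-f^*\le\epsilon$, using*

$$\tilde O\big(d^3(N\log(2\Gamma/\epsilon)+\chi)\big)$$

*arithmetic operations and $\tilde O(N\log(2\Gamma/\epsilon)+\chi)$ barrier evaluations. The conclusion holds whenever (3.4) does, an event that depends only on the graph and the samples.*

*Proof.* For the analysis, shift $f$ so that $f^*=0$. Let $x(\tau)$ minimize $\Phi_\tau$, with value $g(\tau)$, and let $x^*$ solve (1.1). Convexity and (3.2) give

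$$\tau f(x(\tau))\le\nabla\phi(x(\tau))^T(x^*-x(\tau))\le\nu .$$

Evaluating $\Phi_\tau$ at $x(\tau/2)$ shows that $g(\tau)\le g(\tau/2)+\nu$. At the end of a phase, Lemma 3.4 therefore yields

$$\frac\tau2f(x)=\Phi_\tau(x)-\Phi_{\tau/2}(x)\le g(\tau)+N-g(\tau/2)\le2N .$$

Thus $f(x)\le4N/\tau$. The output is correct, and there are $O(\log(2\Gamma/\epsilon))$ phases. Since $g$ is nondecreasing, we also have

$$\Phi_{2\tau}(x)-g(2\tau)\le N+\tau f(x)\le5N .$$

At the start of a phase $\Psi(x)=\Phi_\tau(x)$, and throughout it $\Psi(x)\ge g(\tau)$. The total decrease of $\Psi(x)$ is thus at most $N+\chi$ in the first phase and at most $5N$ in each later one.

The costs of the individual steps are given in Section 4.1. A refresh or a Newton step costs $\tilde O(d^3)$. In Steps 2 and 3 it gains at least $\delta^2/(4h)$, whose inverse is $\tilde O(1)$.

A pass through Step 4 that succeeds at level $j$ costs

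$$\sum_{i\ge j}\tilde O(d^3N2^{-i})=\tilde O(d^3\theta_j),$$

and it gains at least $\theta_j/2$. Each unit of decrease therefore costs $\tilde O(d^3)$ operations and $\tilde O(1)$ barrier evaluations.

Steps 1 and 5 and the one unsuccessful pass through Step 4 cost $\tilde O(d^3N)$ operations and $n$ barrier evaluations per phase. Summing over the phases proves the theorem. $\square$

The objective need not have the form (1.1). It is enough that its Hessian be comparable to one of that form.

**Assumption 3 (A3)**

The function $f$ is twice continuously differentiable near $K=\prod_vK_v$. A number $\kappa\ge1$ and a matrix $M=L\otimes\Pi+{\rm diag}(G_v)$, with $d\times d$ blocks $G_v\succeq0$, are given such that $M\preceq\nabla^2f\preceq\kappa M$ on $K$.

**Theorem 3.6.** *Let $f$ satisfy A3, and assume A1 and A2 for the problem $\min_Kf$. With probability at least $1-p$, a feasible $x$ with $f(x)-f^*\le\epsilon$ is found in $O(\sqrt\kappa\log(2\Gamma/\epsilon))$ rounds. Each round uses one gradient of $f$, $\tilde O(N\log(2\kappa\Gamma/\epsilon)+\chi)$ barrier evaluations, and $\tilde O(d^3(N\log(2\kappa\Gamma/\epsilon)+\chi))$ other operations.*

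*Proof.* We use a standard form of Nesterov's acceleration [18] in the seminorm $\|\cdot\|=\|\cdot\|_M$. Put $\zeta=\kappa^{-1/2}$ and $\epsilon'=\epsilon/(20\kappa)$, and start from $x=z=x^0$. In each round let

$$y=\frac{x+\zeta z}{1+\zeta},\quad\bar z=(1-\zeta)z+\zeta y,\quad\psi(u)=\zeta\big(f(y)+\nabla f(y)^T(u-y)\big)+\frac12\|u-\bar z\|^2 .$$

Minimizing $\psi$ over $K$ is a problem of the form (1.1). Let $z^+$ be a solution with error at most $\epsilon'$, computed by TNG Algorithm from $x^0$. Put $x^+=(1-\zeta)x+\zeta z^+$.

For $u\in K$ we have $(1-\zeta)x+\zeta u-y=\zeta(u-\bar z)$. So A3 gives

$$f((1-\zeta)x+\zeta u)\le(1-\zeta)f(x)+\psi(u).\tag{3.9}$$

Let $\hat z$ and $x^*$ minimize $\psi$ and $f$ over $K$. The lower bound in A3 and the convexity of $\|\cdot\|^2$ give

$$\psi(\hat z)+\frac12\|\hat z-x^*\|^2\le\psi(x^*)\le\zeta f^*+\frac{1-\zeta}2\|z-x^*\|^2 .$$

Put $\mathcal V=f(x)-f^*+\frac12\|z-x^*\|^2$. The last two inequalities imply

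$$f(x^+)-f^*+\frac12\|\hat z-x^*\|^2\le(1-\zeta)\mathcal V+\epsilon'.$$

Since $\frac12\|z^+-\hat z\|^2\le\epsilon'$, Young's inequality yields

$$\mathcal V^+\le\Big(1+\frac\zeta2\Big)\big((1-\zeta)\mathcal V+\epsilon'\big)+\Big(1+\frac2\zeta\Big)\epsilon'\le\Big(1-\frac\zeta2\Big)\mathcal V+\frac{5\epsilon'}\zeta .$$

On $K$ we have $\frac12\|u-x^*\|^2\le f(u)-f^*$, so initially $\mathcal V\le2\Gamma$. After $k$ rounds, $\mathcal V\le2\Gamma(1-\zeta/2)^k+\epsilon/2$. This gives the number of rounds, and shows that always $\mathcal V\le3\Gamma$.

It remains to bound the initial error of each subproblem. By (3.9), $\min_K\psi\ge\zeta f^*-3\Gamma$. The point $\bar z$ is a convex combination of $x$ and $z$, so $\|x^0-\bar z\|\le\sqrt{2\Gamma}+\sqrt{6\Gamma}$. Hence $\psi(x^0)\le\zeta f^*+9\Gamma$, and Theorem 3.5 applies with $12\Gamma$ and $\epsilon'$. The same matrices $R_j$ serve for all rounds. $\square$

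## 4. Implementation and Applications

### 4.1. Implementation of TNG Algorithm

We count real arithmetic operations, square roots, comparisons and random draws at unit cost.

In Step 0, each generation of pieces is found in $O(n)$ time, and so is each $T_j$. Stretches are obtained from lowest common ancestor queries. So are the vectors $b_{e,j}$, because a path can leave a component only through one of its at most two boundary vertices. Step 0 therefore costs $\tilde O(N)$.

The data of a node involve at most $3d$ variables and are computed from at most two children. A refresh thus costs $O(hd^3)$ operations and at most one barrier evaluation. Constant terms of the $U_\alpha$ are never needed.

The marked nodes, and the pieces with $\|o_\alpha\|_{S_\alpha}>\delta$, are kept in two lists. Membership changes only on or next to a refreshed path, so Steps 2 and 3 involve no search.

Reading one $x_v$ costs $O(hd^2)$. By (3.3) and Lemma 3.2, testing level $j$ costs $\tilde O(d^2N2^{-j})$. A correction of that level changes $\ell$ only on $V_j$ and needs $|V_j|$ refreshes. A leaf keeps its old linear term until its own refresh, so the stored representation of $x$ remains valid throughout.

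### 4.2. Contact Problems for Elastic Bodies and Trusses

Fix a bounded connected Lipschitz polyhedron $\Omega\subset R^k$, with $k=2$ or $3$, clamped on a boundary part of positive measure. Take any conforming shape-regular simplicial mesh that resolves the clamped part. It may be unstructured and arbitrarily graded. For simplicity, suppose that its $n\ge2$ free vertices span a connected graph.

Let $A$ be the stiffness matrix of piecewise linear elements for a uniformly positive and bounded elasticity tensor. Consider

$$\begin{aligned}\text{minimize}\quad&\frac12y^TAy-t^Ty+\sum_v\mu_v\|Z_vy_v\|_2\\ \text{subject to}\quad&g_{vj}(y_v)\ge0\quad\text{for all }v,j.\end{aligned}\tag{4.1}$$

Here $\mu_v\ge0$ and the $Z_v$ are orthogonal projections, so the last term includes Tresca friction. Every vertex may have a bounded number of linear or concave quadratic constraints, with arbitrary normal directions. Assume that the feasible set of each vertex contains a known ball of radius $r_1$ on which these constraints are strict, and lies within distance $r_2$ of the origin.

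Introduce variables $s_v$ with $\|Z_vy_v\|_2\le s_v\le3r_2$, and replace the friction term by $\sum_v\mu_vs_v$. Start at the centres of the balls with $s_v=2r_2$, and let $\Gamma\ge\epsilon$ bound the error at this point.

**Corollary 4.1.** *Under these assumptions, with probability at least $1-p$, a feasible point of (4.1) with error at most $\epsilon$ is found in $n$ times a fixed power of $\log(n\Gamma r_2/(p\epsilon r_1))$ operations. The implied constant depends only on $\Omega$, the clamped part, the shape regularity, the bounds on the elasticity tensor and the number of constraints per vertex.*

*Proof.* We compare $A$ with a graph Laplacian, as is done for scalar problems in [3]. By Korn's inequality [4], $y^TAy$ is comparable to $\int_\Omega|\nabla y|^2$. On a simplex of diameter $l$, shape regularity makes the integral comparable to $l^{k-2}\sum\|y_u-y_v\|_2^2$, summed over its edges.

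Let $w_{uv}$ be a sufficiently small constant times the sum of $l^{k-2}$ over the simplices containing $uv$. Put $x_v=(y_v,s_v)$ and $\Pi={\rm diag}(I_k,0)$. Edges to clamped vertices supply the blocks $G_v$. Then A3 holds with $\kappa=O(1)$.

The logarithmic barriers for linear, quadratic and second-order cone constraints have bounded parameters and are evaluated in $O(1)$ operations [19]. Shape regularity gives $m=O(n)$. Hence $N=O(n)$ and $\chi=O(n\log(2r_2/r_1))$, and Theorem 3.6 applies. $\square$

The corollary also holds for a truss whose bars are the mesh edges, with stiffnesses comparable to the $w_{uv}$. On each simplex the relative elongations of the edges determine the strain tensor, with constants depending only on the shape. The energy of the truss is therefore comparable to the elastic energy.

## 5. Remarks

Theorem 3.5 shows that pointwise convex constraints cost only logarithmic factors for a Laplacian objective, provided that $d$ is fixed and the barriers are cheap and have bounded parameters. It needs neither strict complementarity nor linear independence of the active gradients.

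Allowing an arbitrary matrix $\Pi$ on each edge would give an equally fast method for general sparse linear inequalities. To see this, take a system on a cube with three unknowns per inequality. Give each inequality a vertex holding copies of its unknowns, constrained by that inequality. Give each unknown a vertex in $R^3$ whose $q_v$ penalizes disagreement among its coordinates. Join an inequality to its $i$-th unknown by an edge with matrix $e_ie_i^T$. The optimal value is then zero exactly when the system is feasible.

Our results concern convex problems with constraints at single vertices. They do not cover the truss design problem of [20], whose constraints couple the two ends of a bar. The constant in Corollary 4.1 involves the Korn constant, which is large for slender bodies. The logarithmic factors are large, rounding errors have not been analysed, and no numerical tests have been made.
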